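# COMPACT MODELS OF SEMI-ALGEBRAIC SETS AND APPLICATIONS TO THE OPTIMIZATION OF BOUNDED POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite relaxations of a polynomial optimization problem may fail to converge on a non-compact set. Du Thi Thu Trang reduced the minimization of bounded polynomials to a compact problem under three assumptions: there are two variables, the constraints are asymptotic with monomials, and a regularity condition holds. We give a reduction that needs none of them. Let $S\subset\mathbb R^n$ be any non-empty basic closed semi-algebraic set. After slack variables are added, one rational mapping produces a compact basic closed set to which all polynomials bounded on $S$ extend continuously. Moreover, there is one polynomial $q$, at least $1$ on $S$, such that every polynomial bounded on $S$ with positive infimum, multiplied by a power of $q$, lies in the preordering of the constraints. This gives a convergent semidefinite hierarchy for all bounded objectives. For constraints asymptotic with monomials, we extend Trang's monomial reduction to any number of variables and determine when $q=1$ suffices.

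**Keywords:** polynomial optimization, semi-algebraic set, bounded polynomial, uniform denominator, sum of squares

## 1. INTRODUCTION

Given $G=\{g_1,\dots,g_m\}\subset\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, $s\in\mathbb R^m$ and $f\in\mathbb R[x]$, we want to compute
$$f_*=\inf_S f,\qquad S=[G\le s]:=\{x\in\mathbb R^n\mid g_1(x)\le s_1,\dots,g_m(x)\le s_m\}.$$
Let $T$ be the preordering generated by the polynomials $s_i-g_i$. For compact $S$, Schmüdgen's theorem [1] gives $f-\lambda\in T$ for all $\lambda<f_*$, so the corresponding relaxations of Lasserre [2] converge. For non-compact $S$ this can fail, even when $f$ is bounded on $S$.

Trang and Toan [3] treated bounded objectives by a monomial change of variables, assuming that $G$ is asymptotic with monomials and that its cone $C(G)$ is unimodular. Trang [4, Theorem 3] removed unimodularity for $n=2$. Both results also need a regularity condition on the transformed constraints. Ha and Ho [5] obtained related representations under a nondegeneracy condition on Newton polyhedra.

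For arbitrary constraints, the closest result we know is due to Schweighofer [6, Theorem 9]: a bounded $f$ with $f_*>0$ lies in $T$ if it has only finitely many asymptotic values on $S$. Other approaches have different restrictions. The denominator $1+\|x\|^2$ of [7, 8] requires in general a perturbation of $f$. The convergence theorems for homogenization [9] require either positivity at infinity, which forces coercivity, or closedness at infinity together with optimality conditions. The projective Positivstellensatz [10] requires positivity on the whole set cut out by the constraints in a given projective variety. The tangency method [11] adds constraints that depend on $f$.

Our main result, Theorem 2, assumes only that $S\ne\emptyset$. It provides a compact basic closed model for all bounded objectives at once, and a polynomial $q\in1+T$, depending only on $G$ and $s$, such that
$$f\text{ bounded on }S,\quad\lambda<f_*\quad\Longrightarrow\quad q^N(f-\lambda)\in T\ \text{ for some }N.\tag{1}$$
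The degree of $f$ is unrestricted and the infimum need not be attained. The resulting hierarchy converges at a polynomial rate. The conclusion of (1) also extends to objectives comparable at infinity on $S$ to a power of $\|x\|$.

In this generality the change of variables is rational and the transformed objective is only continuous. Examples show that the latter cannot always be made polynomial, that $q$ cannot be replaced by $1$ or by $1+\|x\|^2$, and that (1) does not extend to all objectives bounded below. In the setting of [4], Theorem 3 keeps the monomial mapping and the polynomial objective, for every $n$ and without unimodularity.

We use two earlier ideas. The description of bounded polynomials on a completion is due to Plaumann and Scheiderer [12, 13]. Lemma 3 combines the argument of Berr and Wörmann [14] with Schweighofer's use of functions vanishing at infinity [6]. When the slack variables define a nonsingular variety, (1) follows fairly directly from [1, 12] and resolution of singularities. The main work is the singular case. There we arrange the points at infinity in algebraic layers, and remove spurious solutions one layer at a time with denominators independent of $f$.

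Section 2 collects notation and known results. Subsection 3.1 treats arbitrary constraints, and Subsection 3.2 treats constraints asymptotic with monomials.

## 2. PRELIMINARY

Throughout, $S\neq\emptyset$, and $B(S)$ is the algebra of polynomials bounded on $S$. The symbol $\Sigma$ denotes the sums of squares in the polynomial ring under discussion. A *preordering* of a ring is a subset that contains the squares and is closed under sums and products. Thus $T$ consists of the sums of terms
$$p^2(s-g)^e:=p^2\prod_i(s_i-g_i)^{e_i},\qquad p\in\mathbb R[x],\ e\in\{0,1\}^m.$$
We write $T[D]$ for the sums of such terms of degree at most $D$. Then $T[D]\,T[D']\subset T[D+D']$.

Let $\mathcal F$ be a finite subset of a finitely generated $\mathbb R$-algebra $R$. We denote by $T(\mathcal F)$ the preordering it generates, and by $K(\mathcal F)$ the set of real points of $R$ at which all its members are non-negative.

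**Theorem 1.** *Let $p\in R$.*

*(i) (Krivine–Stengle, see [15].) If $p>0$ on $K(\mathcal F)$, then $\tau p=1+\tau'$ for some $\tau,\tau'\in T(\mathcal F)$.*

*(ii) (Schmüdgen [1].) If $K(\mathcal F)$ is compact and $p>0$ on it, then $p\in T(\mathcal F)$.*

*(iii) (Schweighofer [16].) If $R$ is a polynomial ring, $K(\mathcal F)$ is compact and non-empty, and $p\ge0$ on it, then there is $c>0$ such that $p+\varepsilon$ has a representation in $T(\mathcal F)$ of degree $O(\varepsilon^{-c})$ as $\varepsilon\to0^+$.*

For $z\in\mathbb R^d$ put $\theta(z)=1+\|z\|^2$.

**Lemma 1** (see [17, Proposition 2.6.2 and Theorem 2.6.6]). *Let $\alpha,\beta$ be continuous semi-algebraic functions on a closed semi-algebraic set $Y\subset\mathbb R^d$. If $\alpha$ vanishes wherever $\beta$ does, then $|\alpha|^N\le c\,\theta^L|\beta|$ on $Y$ for some $c>0$ and positive integers $N,L$.*

A *regular mapping on $\mathbb R^d$* will mean a quotient $a/b$, where $a$ is a vector of polynomials and $b\in1+\Sigma$. We use three facts from [17, Chapter 3]:

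- The points of a non-empty real algebraic set $V$ that are not nonsingular in dimension $\dim V$ form an algebraic set $\operatorname{Sing}V$ of smaller dimension.
- The real locus of a projective variety is biregularly isomorphic to a compact real algebraic set.
- On a Zariski open subset of a real algebraic set, a function that is locally a quotient of polynomials with non-vanishing denominator is globally such a quotient.

For a finite set $U\subset\mathbb N^n\setminus\{0\}$, let $C(U)$ be the convex cone it generates. Let $C(G)$ be the cone generated by the exponents occurring in $G$. For a cone $C$, let $\mathcal A(C)$ be the algebra of polynomials with all exponents in $C$.

**Definition 1** (see [3, 4]). The family $G$ is *$U$-asymptotic* if, for some $c>0$, we have $c|x^a|\le\max_i g_i(x)$ for all $a\in U$ and all $x$ outside some ball.

**Proposition 1** (see [3, Proposition 2.2]). *Suppose that $g_i(0)=0<s_i$ for all $i$, that $G$ is $U$-asymptotic, and that $C(U)=C(G)$. Then $B([G\le s])=\mathcal A(C(G))$.*

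## 3. COMPACT MODELS, UNIFORM DENOMINATORS AND APPLICATION

### 3.1. The family $G$ is arbitrary

For a mapping $\varphi$ on $V\subset\mathbb R^d$, let $\Lambda(V,\varphi)$ be the set of all limits of sequences $\varphi(z_\nu)$ with $z_\nu\in V$ and $\|z_\nu\|\to\infty$.

**Definition 2.** A set $\Lambda\subset\mathbb R^k$ is *layered* by coordinate functions $t_1,\dots,t_\rho$ if these have no common zero on $\Lambda$ and there are real algebraic sets $Y_j$ with
$$\Lambda\cap\{t_1=\dots=t_{j-1}=0,\ t_j\ne0\}=Y_j\cap\{t_j\ne0\},\qquad j=1,\dots,\rho.\tag{2}$$
For $\rho=0$ this means $\Lambda=\emptyset$.

**Lemma 2.** *Let $V'\subset V$ be real algebraic subsets of $\mathbb R^d$.*

*(i) If a regular mapping $w$ on $\mathbb R^d$ is bounded on $V'$, then it agrees on $V'$ with a regular mapping $w^*$ that is bounded on $\mathbb R^d$.*

*(ii) Let $\bar v:V\to\mathbb R^k$ be bounded, continuous and zero on $V'$. Suppose that on $V\setminus V'$ it is a quotient of polynomials with non-vanishing denominator. Then there is a regular mapping $v^*$ on $\mathbb R^d$, bounded on $V$ and zero on $V'$, such that $v^*-\bar v$ tends to $0$ at infinity on $V$.*

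*Proof.* Let $p$ be a polynomial with zero set $V'$.

(i) Suppose that $\|w\|\le R$ on $V'$, and put $\alpha=\max(0,\|w\|-R)$. Lemma 1 gives $\alpha^N\le c\,\theta^Lp^2$ on $\mathbb R^d$. The mapping $w^*=w/(1+\theta^Lp^2)$ equals $w$ on $V'$. Its norm is at most $(R+\alpha)/(1+\alpha^N/c)$, which is bounded.

(ii) Write $\bar v=a_0/b_0$ on $V\setminus V'$, and put $\beta=b_0^2p^2$ and $a=a_0b_0p^2$. Then $a=\beta\bar v$ on $V$, and the zero set of $\beta$ in $V$ is $V'$. Lemma 1 gives $\|\bar v\|^N\le c\,\theta^L\beta$ on $V$. Put
$$v^*=\frac{\theta^{L+1}a}{1+\theta^{L+1}\beta}.$$
On $V$ we have $\|v^*\|\le\|\bar v\|$ and
$$\|\bar v-v^*\|^N=\frac{\|\bar v\|^N}{(1+\theta^{L+1}\beta)^N}\le\frac{c\,\theta^L\beta}{1+\theta^{L+1}\beta}\le\frac c\theta.\qquad\square$$

**Proposition 2.** *For every real algebraic set $V\subset\mathbb R^d$ there are a regular mapping $u$ on $\mathbb R^d$, bounded on $V$, and coordinates $t_1,\dots,t_\rho$ of its target with the following property. For every polynomial $f$ bounded on $V$, the set $\Lambda=\Lambda(V,(u,f))$ is layered by $t_1,\dots,t_\rho$, and the projection that forgets the last coordinate is injective on $\Lambda$.*

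*Proof.* We use induction on $\dim V$. If $V$ is bounded, take $u=0$ and $\rho=0$. Otherwise put $V'=\operatorname{Sing}V$. The induction hypothesis gives a mapping $w$ for $V'$, with coordinates that we call $t_2,\dots,t_\rho$. By Lemma 2(i) we may assume that $w$ is bounded on $V$. Let $b\in1+\Sigma$ be its denominator.

*Step 1: a completion.* Let $\mathcal I(V)$ be the vanishing ideal of $V$, and put
$$Z=\operatorname{Spec}\big((\mathbb R[z]/\mathcal I(V))[1/b]\big).$$
Let $Z^\circ$ be the open subset where $Z$ is smooth of dimension $\dim V$. Then $Z(\mathbb R)=V$ and $Z^\circ(\mathbb R)=V\setminus V'$. Let $\bar Z$ be the projective closure of $Z$ in the coordinates $(z,1/b)$.

Apply Hironaka's resolution of singularities (see [18, Chapter 3]) to the closure of $Z^\circ$ in $\bar Z$. It gives a smooth projective $\mathbb R$-scheme $X$ and a morphism $\pi:X\to\bar Z$ that is an isomorphism over $Z^\circ$, such that the complement of $\pi^{-1}(Z^\circ)$ is a divisor with simple normal crossings. The preimage $D$ of the hyperplane at infinity is a union of components of this divisor. Let $E$ be the union of the other components. We have:

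(a) $\pi$ maps $X(\mathbb R)\setminus(D\cup E)$ biregularly onto $V\setminus V'$, and maps $E(\mathbb R)\setminus D$ into $V'$.

(b) If $\xi_\nu\in X(\mathbb R)\setminus D$ and $\xi_\nu\to\xi$, then $\|\pi(\xi_\nu)\|\to\infty$ when $\xi\in D$, and $\pi(\xi_\nu)\to\pi(\xi)\in V$ otherwise.

(c) $X(\mathbb R)\setminus(D\cup E)$ is dense in $X(\mathbb R)$, and $E(\mathbb R)\setminus D$ is dense in $E(\mathbb R)$.

For (b), note that $1/b$ is bounded. For (c), note that the components through a real point are distinct coordinate hyperplanes in local analytic coordinates.

*Step 2: bounded functions extend.* Let $\varphi\in\mathbb R[z][1/b]$ be bounded on $V$. We claim that $\varphi\circ\pi$ is regular at every $\xi\in X(\mathbb R)$ (compare [12]).

Let $\zeta_1,\dots,\zeta_l$ be local equations of the components of $D$ through $\xi$. The ring $\mathcal O_{X,\xi}$ is factorial and $\varphi\circ\pi$ is regular off $D$. Hence $\varphi\circ\pi=\chi/\prod_i\zeta_i^{\alpha_i}$, where $\chi\in\mathcal O_{X,\xi}$, $\alpha_i\ge0$, and $\zeta_i\nmid\chi$ whenever $\alpha_i>0$. Suppose that $\alpha_i>0$. The restriction of $\chi$ to the smooth hypersurface $\zeta_i=0$ has non-zero Taylor series at $\xi$, so it is non-zero at real points of that hypersurface arbitrarily close to $\xi$. Near such a point $\varphi\circ\pi$ is unbounded on $X(\mathbb R)\setminus D$, a contradiction.

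Thus $w\circ\pi$ and $f\circ\pi$ extend to regular mappings $\tilde w$ and $\tilde f$ on $X(\mathbb R)$.

*Step 3: the mapping $u$.* Identify $X(\mathbb R)$ with a compact algebraic subset of some $\mathbb R^M$. Choose a polynomial $\omega$ whose zero set in $X(\mathbb R)$ is $E(\mathbb R)$, and put
$$v(\xi)=(\omega(\xi),\ \omega(\xi)\xi).$$
Define $\bar v=v\circ\pi^{-1}$ on $V\setminus V'$ and $\bar v=0$ on $V'$. If points $z_\nu\in V\setminus V'$ tend to a point of $V'$, then all accumulation points of $\pi^{-1}(z_\nu)$ lie in $E(\mathbb R)$, by (a) and (b). So $\bar v$ is continuous, and Lemma 2(ii) gives a mapping $v^*$.

Put $u=(v^*,w)$, and let $t_1$ be the first coordinate. None of these choices depends on $f$.

*Step 4: the set $\Lambda$.* Put $\Psi=(v,\tilde w,\tilde f)$ and $\Lambda'=\{0\}\times\Lambda(V',(w,f))$. Sequences in $V'$ contribute exactly $\Lambda'$ to $\Lambda$. Since $v^*-\bar v\to0$ at infinity, (a)–(c) show that sequences in $V\setminus V'$ contribute exactly $\Psi(D(\mathbb R))$.

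Let $\xi$ be a real point of $D\cap E$. By (c) it is a limit of points $\xi_\nu\in E(\mathbb R)\setminus D$. The points $z_\nu=\pi(\xi_\nu)$ lie in $V'$ and tend to infinity, and $\Psi(\xi_\nu)=(0,w(z_\nu),f(z_\nu))$. Hence $\Psi(\xi)\in\Lambda'$. We conclude that
$$\Lambda\cap\{t_1=0\}=\Lambda',\qquad\Lambda\cap\{t_1\ne0\}=\Psi(D(\mathbb R)\setminus E).\tag{3}$$
A point $(t_1,t',t'')$ with $t_1\ne0$ and $t'\in\mathbb R^M$ lies in the second set exactly when
$$t'/t_1\in D(\mathbb R),\qquad t_1=\omega(t'/t_1),\qquad t''=(\tilde w,\tilde f)(t'/t_1).$$
The denominators of $\tilde w$ and $\tilde f$ do not vanish on $X(\mathbb R)$. Clearing them and the powers of $t_1$ gives polynomial equations, which proves (2) for $j=1$. These conditions also show that $(t_1,t')$ determines the last coordinate. The remaining assertions follow from the first equality in (3) and the induction hypothesis. $\square$

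The next lemma turns a Łojasiewicz inequality into a certificate. It needs no denominator other than $\psi$.

**Lemma 3.** *Let $\mathcal T$ be a preordering of a real polynomial ring $\mathbb R[\xi]$. Let $\psi\in\Sigma\setminus\{0\}$ be such that $\psi P\in\mathcal T$ implies $P\in\mathcal T$. Let $\Gamma$ be a compact semi-algebraic set, and let $\mathcal F\subset\mathcal T$ be finite, with*
$$K(\mathcal F)\cap\{\psi\ne0\}\subset\Gamma.$$
*If $\phi\in\Sigma$ vanishes on $\Gamma\cap\{\psi=0\}$, then $c\psi-\phi^N\in\mathcal T$ for some $c>0$ and $N\ge1$.*

*Proof.* Let $\mathcal T_\psi$ be the preordering generated by $\mathcal T$ in $R=\mathbb R[\xi][1/\psi]$. By assumption, $\mathcal T_\psi\cap\mathbb R[\xi]=\mathcal T$. Write $p\preceq p'$ for $p'-p\in\mathcal T_\psi$, and put $\vartheta=1+\|\xi\|^2+1/\psi$.

Consider the elements $p\in R$ with $\pm p\preceq c\vartheta^L$ for some $c>0$ and $L\ge1$. They are closed under sums because $1\preceq\vartheta$, and under products because
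$$2(PP'\pm pp')=(P+p)(P'\pm p')+(P-p)(P'\mp p').$$
They include the constants, the variables and $1/\psi$. So they form all of $R$.

By Lemma 1 there is $J\ge1$ such that $\phi^J/\psi$ is bounded on $\Gamma\cap\{\psi\neq0\}$. Hence the sum of squares $\alpha=\phi^J\vartheta$ is smaller than some $c_0>0$ on $K(\mathcal F)\cap\{\psi\ne0\}$. Theorem 1(i), applied in $R$, gives $\tau(c_0-\alpha)=1+\tau'$ with $\tau,\tau'\in\mathcal T_\psi$. Therefore
$$(1+\tau')(c_0-\alpha)=\tau(c_0-\alpha)^2\in\mathcal T_\psi.\tag{4}$$

Choose $c_1>0$ and $L\ge1$ with $1+\tau'\preceq c_1\vartheta^L$. Put $\beta=\phi^{JL}(1+\tau')\in\mathcal T_\psi$ and $c_2=c_1c_0^L$. Then $\beta\preceq c_1\alpha^L$, while (4) gives $\beta\alpha\preceq c_0\beta$. Applying the last inequality $L$ times, we get
$$\beta^2\preceq c_1\beta\alpha^L\preceq c_2\beta.$$
The identity $c_2(c_2-\beta)=(c_2-\beta)^2+(c_2\beta-\beta^2)$ now shows that $\beta\preceq c_2$. Consequently
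$$\phi^{J(L+1)}/\psi\preceq\phi^{JL}\alpha\preceq\beta\alpha\preceq c_0\beta\preceq c_0c_2.$$
Multiplying by $\psi$ gives $c_0c_2\psi-\phi^{J(L+1)}\in\mathcal T_\psi\cap\mathbb R[\xi]=\mathcal T$. $\square$

We return to $S=[G\le s]$. Introduce slack variables $y=(y_1,\dots,y_m)$, write $z=(x,y)$, and let $I\subset\mathbb R[z]$ be the ideal generated by the polynomials $g_i(x)+y_i^2-s_i$. Its real zero set $V\subset\mathbb R^{n+m}$ projects onto $S$.

**Theorem 2.** *Let $G\subset\mathbb R[x_1,\dots,x_n]$ be any finite family and let $s\in\mathbb R^m$, with $S=[G\le s]\neq\emptyset$. There are a regular mapping $\Phi:\mathbb R^{n+m}\to\mathbb R^k$ and a polynomial $q\in1+T$, depending only on $G$ and $s$, such that:*

*(i) The set $\hat S=\overline{\Phi(V)}$ is compact and basic closed.*

*(ii) For every $f\in B(S)$ there is a continuous function $\hat f$ on $\hat S$, with basic closed graph, such that $f(x)=\hat f(\Phi(x,y))$ on $V$ and*
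$$\inf_Sf=\min_{\hat S}\hat f.$$

*(iii) For every $f\in B(S)$ and every $\lambda<f_*$ there is $N\in\mathbb N$ with $q^N(f-\lambda)\in T$.*

*Proof.* *Step 1: choice of $\Phi$ and $q$.* Take $u=a/b$ and $t_1,\dots,t_\rho$ from Proposition 2. Order the coordinates so that $t_j\circ u=a_j/b$. Put
$$\Phi=\Big(\frac1\theta,\frac z\theta,u\Big),\qquad q_0=\theta\,b\prod_{j=1}^\rho\big(b^2+\theta^2(a_1^2+\dots+a_j^2)\big)\in1+\Sigma.$$

Every $p\in\mathbb R[z]$ is congruent modulo $I$ to a unique sum $\sum_{e\in\{0,1\}^m}p_e(x)y^e$. The map $\operatorname{av}(p)=p_0$ is $\mathbb R[x]$-linear, vanishes on $I$, and satisfies
$$\operatorname{av}(p^2)=\sum_ep_e^2(s-g)^e\in T.$$
Let $Q\in1+\Sigma$ be the product of the $2^m$ polynomials $q_0(x,\pm y_1,\dots,\pm y_m)$, and put $q=\operatorname{av}(Q)\in1+T$. Since $Q$ is even in each $y_i$, we have $Q\equiv q$ modulo $I$. Multiplying by $(Q/q_0)^N\in\Sigma$ and applying $\operatorname{av}$ shows that, for $p\in\mathbb R[x]$,
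$$q_0^Np\in\Sigma+I\quad\Longrightarrow\quad q^Np\in T.\tag{5}$$

*Step 2: the graph.* Fix $f\in B(S)$. Put $\Theta=(\Phi,f)$ and $\Gamma=\overline{\Theta(V)}$, a compact semi-algebraic set. Write $\xi=(t_0,\zeta,\upsilon,\eta)$ for the coordinates corresponding to $1/\theta$, $z/\theta$, $u$ and $f$. Since $(1/\theta,z/\theta)\to0$ at infinity,
$$\Gamma\cap\{t_0\ne0\}=\Theta(V),\qquad\Gamma\cap\{t_0=0\}=\{0\}\times\Lambda(V,(u,f)).$$
Within $\{t_0\ne0\}$, the set $\Theta(V)$ is defined by
$$t_0\theta(z)=1,\qquad g_i(x)+y_i^2=s_i\ \ (1\le i\le m),\qquad b(z)\upsilon=a(z),\qquad\eta=f(x),\tag{6}$$
where $z=(x,y)$ stands for $\zeta/t_0$. By Proposition 2, $\Gamma$ is layered by $t_0,t_1,\dots,t_\rho$, and it projects bijectively onto $\hat S$. Being compact, $\Gamma$ is the graph of a continuous function $\hat f$ on $\hat S$. We have $\hat f\circ\Phi=f$ on $V$, so $\min\hat f=f_*$ by density.

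*Step 3: a preordering.* Put
$$\mathcal T=\{P\in\mathbb R[\xi]\mid q_0^NP(\Theta)\in\Sigma+I\text{ for some }N\}.$$
This is a preordering, because $q_0\in\Sigma$ and $q_0\Theta$ is polynomial. Its members are non-negative on $\Gamma$. For $0\le j\le\rho$ let $\psi_j=t_0^2+\dots+t_j^2$. Then
$$\psi_j(\Theta)=\frac{b^2+\theta^2(a_1^2+\dots+a_j^2)}{\theta^2b^2},$$
so $q_0/\psi_j(\Theta)\in\Sigma$. Hence $\psi_jP\in\mathcal T$ implies $P\in\mathcal T$.

*Step 4: finitely many members of $\mathcal T$ define $\Gamma$.* We construct finite sets $\mathcal F_j\subset\mathcal T$ with
$$K(\mathcal F_j)\cap\{\psi_j\ne0\}\subset\Gamma,\qquad j=0,\dots,\rho.\tag{7}$$
Clearing powers of $t_0$ in (6) gives equations $P=0$ with $\pm P\in\mathcal T$. Let $\mathcal F_0$ consist of these polynomials $\pm P$.

Suppose that $\mathcal F_{j-1}$ has been constructed. Let $Y_j$ be an algebraic set with
$$\Gamma\cap\{\psi_{j-1}=0,\ t_j\ne0\}=Y_j\cap\{t_j\ne0\},$$
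and let $\phi\in\Sigma$ have zero set $Y_j\cup\{t_j=0\}$. Then $\phi$ vanishes on $\Gamma\cap\{\psi_{j-1}=0\}$. Lemma 3 gives an element $c\psi_{j-1}-\phi^N\in\mathcal T$, which we adjoin to $\mathcal F_{j-1}$ to form $\mathcal F_j$.

To check (7), let $\xi\in K(\mathcal F_j)$ with $\psi_j(\xi)\ne0$. If $\psi_{j-1}(\xi)\ne0$, then $\xi\in\Gamma$ by induction. Otherwise $t_j(\xi)\ne0$, and the new inequality forces $\phi(\xi)=0$. Hence $\xi\in Y_j\cap\{t_j\ne0\}\subset\Gamma$.

Finally, $\psi_\rho$ has no zero on $\Gamma$. Lemma 3 with $\phi=1$ gives $c\psi_\rho-1\in\mathcal T$. Adjoining this element to $\mathcal F_\rho$ gives a finite set $\mathcal F$ with
$$\mathcal F\subset\mathcal T,\qquad K(\mathcal F)=\Gamma.\tag{8}$$

*Step 5: conclusion.* By (8), $\Gamma$ is basic closed, which completes (ii). For $f=0$ we have $\Gamma=\hat S\times\{0\}$, which gives (i). If $\lambda<f_*$, then $\eta-\lambda>0$ on $\Gamma$. Theorem 1(ii) gives $\eta-\lambda\in T(\mathcal F)\subset\mathcal T$, and (5) yields (iii). $\square$

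Fix an integer $\delta\geq1$ with $q\in T[\delta-1]$. Each of the numbers
$$\mu_r(f)=\sup\{\lambda\in\mathbb R\mid q^r(f-\lambda)\in T[r\delta]\},\qquad r\in\mathbb N,$$
is the value of a semidefinite program in the original variables. We have $\mu_r(f)\le\mu_{r+1}(f)\le f_*$.

**Corollary 1.** *For every $f\in B(S)$ there is $\gamma>0$ such that $f_*-\mu_r(f)=O(r^{-\gamma})$ as $r\to\infty$.*

*Proof.* The set $\mathcal F$ in (8) does not depend on $\lambda$. Suppose that $\eta-\lambda=\sum_e\sigma_e\mathcal F^e$, where the $\mathcal F^e$ are the products of distinct members of $\mathcal F$, and each $\sigma_e\in\Sigma$ has degree at most $2\ell$, with $\ell\ge1$.

Each $q_0^{2\ell}\sigma_e(\Theta)$ is a sum of squares of degree $O(\ell)$. For a fixed $N_0$, each $q_0^{N_0}\mathcal F^e(\Theta)$ is congruent modulo $I$ to a fixed sum of squares. So $q_0^{2\ell+N_0}(f-\lambda)$ is congruent to a sum of squares of degree $O(\ell)$. The operations proving (5) keep the degrees $O(\ell)$. Thus $q^N(f-\lambda)\in T[D]$ with $N,D\le c\ell$, where $c$ is independent of $\lambda$ and $\ell$.

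For $r\ge c\ell$ we get
$$q^r(f-\lambda)\in T[D+(r-N)(\delta-1)]\subset T[r\delta],$$
so $\mu_r(f)\ge\lambda$. Now apply Theorem 1(iii) to $\eta-f_*$. $\square$

The proof transfers any degree bound for Schmüdgen's theorem, up to a constant factor. Granting the bound $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ announced in [19, Theorem 2.6], it gives the rate $O(r^{-2}\log^2r)$.

Say that $f$ has *growth order* $\kappa>0$ on $S$ if $c\|x\|^\kappa\le f(x)\le c'\|x\|^\kappa$ for some $c,c'>0$ and all $x\in S$ outside a ball.

**Corollary 2.** *The polynomial $q\in 1+T$ can be chosen so that Theorem 2(iii) also holds for all polynomials that have a growth order on $S$.*

*Proof.* We may assume that $S$ is unbounded. By curve selection, $S$ contains a curve given by convergent Laurent series in $t$, whose norm is of order $t^{-L}$ as $t\to0^+$ for some integer $L\ge1$. So all growth orders lie in $\frac1L\mathbb Z$. The group they generate is therefore generated by finitely many of them, say $\kappa_1,\dots,\kappa_l$. Choose polynomials $p_i$ of these orders, and add constants to make them positive on $S$.

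By Theorem 1(i), $\tau_ip_i=1+\tau_i'$ with $\tau_i,\tau_i'\in T$. Put $p=\prod_i(1+\tau_i')\in1+T$, and let $T_p$ be the preordering generated by $T$ in $\mathbb R[x][1/p]$. Each $p_i$ is a unit of this ring, and $p_i^{\pm1}\in T_p$.

Let $q'$ be the denominator given by Theorem 2 for
$$S'=\{(x,x')\in\mathbb R^{n+1}\mid x\in S,\ \pm(x'p(x)-1)\le0\}.$$
For large $J$, the function $q''=p^{2J}q'(x,1/p)$ is a polynomial in $1+T$.

Let $f$ have growth order $\sum_i\alpha_i\kappa_i$, with $\alpha_i\in\mathbb Z$, and let $\lambda<f_*$. Then $(f-\lambda)\prod_ip_i^{-\alpha_i}$ is a polynomial in $x$ and $x'=1/p$ that is bounded with positive infimum on $S'$. Apply Theorem 2(iii) to it and substitute $x'=1/p$. This gives $(q'')^N(f-\lambda)\in T_p$. Hence $qpq''$ is a denominator with the required property. $\square$

The next two examples show the limits of Theorem 2.

**Example 1.** *The functions $\hat f$ cannot always be polynomials.* Let $S=\{x\in\mathbb R^2\mid x_2^2(\|x\|^2-1)\le0\}$, the union of the unit disc and the $x_1$-axis. Every $x_1^Jx_2$ is bounded on $S$. Suppose that some regular mapping $\Phi$, bounded on $V$, satisfies $x_1^Jx_2=P_J(\Phi)$ on $V$ with polynomials $P_J$, for all $J$.

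For $|x_1|<1$, differentiate at $x_2=0$ along the two curves $x_2\mapsto(x_1,x_2,\pm x_2\sqrt{1-\|x\|^2})$ in $V$, and take the average. This gives
$$x_1^J=\sum_j(\partial_jP_J)(\Phi(x_1,0,0))\,\frac{\partial\Phi_j}{\partial x_2}(x_1,0,0).$$
Both sides are rational, so the identity holds for all $x_1$. In each summand the first factor is bounded and the second is independent of $J$. This is impossible for large $J$.

**Example 2.** *In general no single $q$ serves all objectives bounded below.* This is the classical argument with bad points (see [20]). Let $S=\mathbb R^3$, $T=\Sigma$ and $q\in1+\Sigma$. After a linear change of variables, the leading coefficient of $q$ with respect to $x_3$ is a positive constant. Let $f=x_3^2M(x_1,x_2)$, where $M$ is the Motzkin polynomial, so that $f_*=0$. If $q^N(f-\lambda)$ were a sum of squares, its leading coefficient in $x_3$ would be one too. That coefficient is a positive multiple of $M$, which is not a sum of squares.

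### 3.2. The family $G$ is asymptotic with monomials

We now adopt the hypotheses of Proposition 1, with $n$ arbitrary and with no further condition on $C=C(G)$. Let $a^1,\dots,a^k$ be non-zero generators of the monoid $C\cap\mathbb Z^n$, and put
$$\Phi_A(x)=x^A=(x^{a^1},\dots,x^{a^k}).$$
Let $\Omega\subset\mathbb R^k$ be the real zero set of the ideal of relations among these monomials. Its points correspond to the algebra homomorphisms $\mathcal A(C)\to\mathbb R$.

By Proposition 1, every $f\in B(S)$ has the form $\hat f(x^A)$ with $\hat f$ a polynomial, and the restriction of $\hat f$ to $\Omega$ is unique. Following [4], put
$$h=\max_i(\hat g_i-s_i),\qquad\hat S_A=\{u\in\Omega\mid h(u)\le0\}.$$

The next lemma is the real form of the orbit description of toric varieties (see [21, Section 3.1]). Together with [4, Lemma 3], it shows that $\Omega$ agrees with the set used in [4].

**Lemma 4.** *Let $u\in\Omega$ correspond to the homomorphism $\chi$. The exponents $a$ with $\chi(x^a)\ne0$ are exactly the lattice points of a face $F$ of $C$. The point $u$ lies in the closure of $\Phi_A((\mathbb R^*)^n)$, and in that set itself if $F=C$.*

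*Proof.* Let $\bar a$ be the sum of the generators $a^j$ with $u_j\ne0$, and let $F$ be the smallest face containing $\bar a$. If $\chi(x^a)\neq0$, then $a$ is a sum of such generators, so $a\in F$. Conversely, if $a\in F\cap\mathbb Z^n$, then $N\bar a-a\in C$ for large $N$, so $\chi(x^a)\ne0$.

The monoid $F\cap\mathbb Z^n$ generates the group $\mathbb Z^n\cap\operatorname{span}F$, which is a direct summand of $\mathbb Z^n$. Hence the map $a\mapsto\chi(x^a)$ on this monoid extends to a homomorphism $\mathbb Z^n\to\mathbb R^*$. The extension has the form $a\mapsto\bar x^a$ with $\bar x\in(\mathbb R^*)^n$.

Choose $c\in\mathbb R^n$ with $\langle c,\cdot\rangle$ zero on $F$ and positive on $C\setminus F$. Then $\Phi_A(t^{c_1}\bar x_1,\dots,t^{c_n}\bar x_n)\to u$ as $t\to0^+$. If $F=C$, take $c=0$. $\square$

**Theorem 3.** *Let $n\geq1$. Suppose that $g_i(0)=0<s_i$ for all $i$, that $G$ is $U$-asymptotic, and that $C(U)=C(G)$.*

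*(i) The set $\hat S_A$ is compact, and for every $f\in B(S)$,*
$$\sup\{\lambda\mid f-\lambda\in T\}=\min_{\hat S_A}\hat f.$$

*(ii) The following are equivalent:*

- *(a) $\hat S_A=\overline{\Phi_A(S)}$;*
- *(b) $f_*=\min_{\hat S_A}\hat f$ for every $f\in B(S)$;*
- *(c) statement (1) holds with $q=1$.*

*They hold whenever $0$ is not a local minimal value of $h$ on $\Omega$.*

*(iii) If $n=2$, the set $W=\{u\in\hat S_A\setminus\Phi_A(S)\mid h(u)=0\}$ is finite. The polynomial*
$$q(x)=\prod_{u\in W}\|x^A-u\|^2$$
*is positive on $S$ and satisfies (1), with no condition on $h$.*

*Proof.* (i) Let $u\in\hat S_A$. By Lemma 4, $u$ is a limit of points $x^A$ with $x\in(\mathbb R^*)^n$ and $g_i(x)\le s_i+1$ for all $i$. Definition 1 bounds $|x^a|$, for $a\in U$, uniformly over all such $x$. Each $a^j$ is a non-negative combination of members of $U$, so $|x^{a^j}|$ is uniformly bounded as well. Thus the closed set $\hat S_A$ is compact.

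If $\lambda<\min_{\hat S_A}\hat f$, then Theorem 1(ii), applied in $\mathcal A(C)$, gives $f-\lambda\in T$.

For the converse we use the absence of cancellation among non-negative terms, as in [22]. Suppose that $f-\lambda=\sum_{e,l}p_{e,l}^2(s-g)^e$. On $[G\le s/2]$, the polynomial $f$ is bounded and each $(s-g)^e$ has a positive lower bound. So every $p_{e,l}$ is bounded there, and lies in $\mathcal A(C)$ by Proposition 1. The identity therefore holds in $\mathcal A(C)$. Evaluating it on $\hat S_A$ gives $\hat f\ge\lambda$.

(ii) By (i), (b) and (c) are equivalent. Clearly (a) implies (b). We always have $\overline{\Phi_A(S)}\subset\hat S_A$. If $u\in\hat S_A\setminus\overline{\Phi_A(S)}$, then $f=\|x^A-u\|^2$ has $f_*>0=\min_{\hat S_A}\hat f$. So (b) implies (a).

By Lemma 4, every point of $\Omega$ with $h<0$ lies in $\overline{\Phi_A(S)}$. If $0$ is not a local minimal value of $h$, these points are dense in $\hat S_A$, which gives (a).

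(iii) A point $u\in W$ is not in $\Phi_A(\mathbb R^2)$, so its face $F$ in Lemma 4 is proper. Also $F\ne\{0\}$, since otherwise $h(u)=\max_i(-s_i)<0$. Hence $F$ is one of at most two rays. Let $a$ be its primitive vector. Then $u$ is determined by $t=\chi(x^a)$, and each $\hat g_i(u)$ is a polynomial in $t$ without constant term. Such a polynomial equals $s_i>0$ for only finitely many $t$. Thus $W$ is finite. Since $W$ is disjoint from $\Phi_A(S)$, we have $q>0$ on $S$.

By the proof of (ii), $W_0=\hat S_A\setminus\overline{\Phi_A(S)}$ is contained in $W$. Put $q_1=\prod_{u\in W_0}\|x^A-u\|^2$. In the algebra $\mathcal A(C)[1/q_1]$, the constraints define the compact set $\hat S_A\setminus W_0=\overline{\Phi_A(S)}$. For $f\in B(S)$ and $\lambda<f_*$, Theorem 1(ii) therefore gives $q_1^N(f-\lambda)\in T$ for some $N$. Multiplying by the sum of squares $(q/q_1)^N$ completes the proof. $\square$

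For $n=2$, parts (i) and (ii) contain [4, Theorem 3]. The last example shows what can happen when its regularity condition fails.

**Example 3.** Write $v=x_1x_2$, and take
$$g=x_1^2+v^6-9v^4+24v^2,\qquad S=[g\le16],\qquad f=-v^2.$$
Since $g\ge x_1^2+\frac{15}4v^2$, the family $\{g\}$ is $\{(2,0),(2,2)\}$-asymptotic. Here $x^A=(x_1,v)$, $\Omega=\mathbb R^2$, and
$$16-g=(1-v^2)(4-v^2)^2-x_1^2.$$
A point of $S$ with $v^2>1$ would satisfy $v=\pm2$ and $x_1=0$, which is impossible. Every value $v\in(-1,1)$ occurs on $S$. Hence $f_*=-1$.

However, $\hat S_A$ contains $(0,\pm2)$, and $\min_{\hat S_A}\hat f=-4$. By Theorem 3(i), the relaxations without a denominator converge to $-4$.

The denominator $1+\|x\|^2$ does not help. If $(1+\|x\|^2)^N(f-\lambda)\in T$, multiplication by $x_1^{2N}$ gives
$$(x_1^2+x_1^4+v^2)^N(f-\lambda)\in T\cap B(S).$$
By Theorem 3(i), this polynomial in $(x_1,v)$ is non-negative at $(0,2)$, so $\lambda\le-4$.

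The denominator of Theorem 3(iii), with $W=\{(0,\pm1),(0,\pm2)\}$, certifies every $\lambda<-1$.

## 4. CONCLUSION

Every non-empty basic closed semi-algebraic set has, after slack variables are added, a compact basic closed model to which all its bounded polynomials extend continuously. It also has a single denominator that yields convergent semidefinite relaxations for all of them. These results need no assumption on the dimension, the asymptotics or the regularity of the constraints. For constraints asymptotic with monomials, under the hypotheses of Theorem 3, the monomial reduction is exact precisely when no denominator is needed, and in two variables an explicit denominator always works. The general denominator comes from resolution of singularities, and we give no bound on its degree.
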